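# Quasi-equilibrium problems with nonacyclic optimal sets and the Górniewicz conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study set-valued maps of the ball $B^n$ that are continuous in Borsuk's metric of continuity. Brouwer's theorem holds for all such maps with connected values exactly when $n\le2$. For maps whose values are points or topological $k$-spheres, it holds in every dimension exactly when $k$ is even. In particular, it fails for circles in $B^4$, a case left open by Miklaszewski. For points and round $k$-spheres, it fails in $B^n$ exactly when $\mathbb R^n$ contains a closed smooth $(k+1)$-manifold of odd Euler characteristic.

We also prove existence theorems for quasi-equilibrium problems on admissible convex sets. Under the usual compactness and semicontinuity assumptions, the optimal sets may be nonacyclic if they vary continuously in Borsuk's sense and the nonacyclic ones have a common finite total Betti number and nonzero Euler characteristic.

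*Keywords:* Quasi-equilibrium; Borsuk continuous multimap; Acyclic map; Admissible set; Euler characteristic; Górniewicz conjecture

## 1. Introduction

Let $X$ be a set, $S:X\multimap X$ a multimap and $\varphi:X\times X\to\overline{\mathbb R}$ a function. The *quasi-equilibrium problem* (QEP) asks for

$$\hat x\in S(\hat x)\quad\text{with}\quad \varphi(\hat x,u)\le0\ \text{ for all }u\in S(\hat x).$$

For $S(x)=X$ this is the equilibrium problem of Blum and Oettli [2]. In the *generalized problem* (GQEP), $\varphi$ has a further variable $y$, which must belong to a given set $T(\hat x)$.

Chen, Lin and Park [5], following Park [25], proved existence theorems for both problems on admissible convex sets. They assume that the optimal sets are acyclic and, for the GQEP, that $T$ has a continuous selection. The first assumption comes from the theorem of Eilenberg and Montgomery [8], and it excludes even a sphere of maximizers.

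For upper semicontinuous maps, one spherical value can destroy all fixed points; see Connelly [6]. It is therefore natural to ask whether better continuity can replace acyclicity. Górniewicz [9,10] proposed Borsuk's metric of continuity [3] for this purpose. This led to the following two conjectures.

**(C$_n$)** *Every Borsuk continuous map $F:B^n\multimap B^n$ with compact connected values has a fixed point.*

**(S$_{k,n}$)** *Every Borsuk continuous map $F:B^n\multimap B^n$ whose values are points or are homeomorphic to $S^k$ has a fixed point.* Here $k\ge1$.

Górniewicz proved (C$_2$), and Jezierski's example [13] shows that connectedness is needed there. Miklaszewski proved (S$_{1,3}$) in [17] and (S$_{n-2,n}$) for $n=3,4,5$ in [18], and extended this in [19] using Stiefel–Whitney classes. He showed in [18] that the homological method breaks down for $(k,n)=(1,4)$, without deciding that case. His monograph [20] treats the subject as a whole. We claim no priority for the failure of (C$_n$) when $n\ge4$, for which we refer to [20]. To our knowledge, (C$_3$) and the spherical conjecture have remained open.

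Our main aim is to settle these questions. We prove the following.

- (C$_3$) is false. More generally, for each $n\ge3$ there is a counterexample in $B^n$ with $(n-3)$-connected values, and this connectivity is optimal.
- (S$_{k,n}$) holds for all $n$ if and only if $k$ is even.
- (S$_{1,n}$) holds if and only if $n\le3$, and (S$_{3,n}$) holds if and only if $n\le6$. Also, (S$_{n-2,n}$) holds for every $n\ge3$.
- For round spheres, a counterexample exists exactly when a closed $(k+1)$-manifold of odd Euler characteristic embeds smoothly in $\mathbb R^n$.

The result for even $k$ comes from a fixed point theorem on admissible convex sets, for maps whose values are acyclic or have a fixed total Betti number and nonzero Euler characteristic. We apply it to QEPs and GQEPs in Sections 5 and 6.

## 2. Preliminaries

All spaces are Hausdorff, all multimaps have nonempty values, and t.v.s. means topological vector space. We write u.s.c. and l.s.c. for upper and lower semicontinuous. A multimap is *closed* if its graph $\operatorname{Gr}(F)$ is closed, and *compact* if its range is relatively compact.

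A nonempty subset $X$ of a t.v.s. is *admissible* [15] if, for each compact $K\subset X$ and each neighborhood $V$ of $0$, there is a continuous $h:K\to X$ with finite-dimensional range such that $x-h(x)\in V$ on $K$.

We use Čech cohomology, with rational coefficients unless stated otherwise. For a compact space $A$, put $b(A)=\sum_t\dim H^t(A)$. If this is finite, $\chi(A)$ denotes the Euler characteristic. A nonempty $A$ is *acyclic* if $b(A)=1$. An *acyclic map* is an u.s.c. map with compact acyclic values. For sheaf theory we refer to [4,14].

For nonempty compact $A,A'\subset\mathbb R^n$, Borsuk's distance $\rho_c(A,A')$ is the infimum of the numbers $\varepsilon$ for which there are continuous maps $A\to A'$ and $A'\to A$ moving no point by more than $\varepsilon$. A multimap is *Borsuk continuous* if it is continuous for $\rho_c$.

We need a version for a multimap $F:X\multimap Y$ with $Y$ in a t.v.s. Call $F$ *Borsuk l.s.c.* if, for each $x$ and each neighborhood $V$ of $0$, every $x'$ sufficiently near $x$ admits a continuous map

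$$s:F(x)\to F(x')\quad\text{with}\quad s(y)-y\in V\ \text{ for all }y\in F(x).$$

Call $F$ *B-continuous* if it is also u.s.c. with compact values.

**Lemma 1.** *A Borsuk continuous map into $\mathbb R^n$ is B-continuous. The converse holds if the values are neighborhood retracts.*

**Proof.** The first assertion is immediate. For the second, a neighborhood retraction onto $F(x)$ moves points near $F(x)$ arbitrarily little. By upper semicontinuity it gives the required map $F(x')\to F(x)$. □

**Lemma 2.** *Let $D$ be compact, $F:D\multimap Y$ B-continuous, and $f:\operatorname{Gr}(F)\to D$ the projection. Take coefficients in any field, and let $\mathcal H^t$ be the Leray sheaf of $f$, with stalks $H^t(F(x))$.*

(a) *The set where a local section of $\mathcal H^t$ is nonzero is open.*

(b) *If $b(F(x))<\infty$, then $b(F(x'))\ge b(F(x))$ for $x'$ near $x$. Over an open set on which $b(F(x))$ is finite and constant, every $\mathcal H^t$ is locally constant.*

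**Proof.** Take finitely many linearly independent homogeneous classes in $H^*(F(x))$. They extend to classes $\alpha_i$ on a compact neighborhood $L$ of $F(x)$ in the compact set $F(D)$. For $x'$ near $x$ we have $F(x')\subset L$, so $x'\mapsto\alpha_i|_{F(x')}$ defines local sections. Every germ at $x$ arises in this way.

The $\alpha_i$ are pulled back from a finite polyhedron, and sufficiently close maps into a finite polyhedron are homotopic. Thus, if $s:F(x)\to F(x')$ is close enough to the inclusion $F(x)\subset L$, then

$$s^*(\alpha_i|_{F(x')})=\alpha_i|_{F(x)}.$$

Hence the $\alpha_i|_{F(x')}$ are linearly independent for $x'$ near $x$. Taking one class gives (a), and taking a basis gives (b). □

**Lemma 3.** *Let $f,g:Z\to B^n$ be continuous with $f(z)\ne g(z)$ for all $z$, and put $Z'=f^{-1}(S^{n-1})$. Then $f$ is homotopic, relative to $Z'$, to a map into $S^{n-1}$. In particular, $f^*:H^n(B^n,S^{n-1})\to H^n(Z,Z')$ is zero.*

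**Proof.** Slide $f(z)$ away from $g(z)$, along the ray through these points, to the place where the ray leaves the ball. □

For $j\ge1$, let $\mu(j)$ be the least number of terms needed to write $j$ as a sum of numbers $2^i-1$ with $i\ge1$. Thus $\mu(1)=1$ and $\mu(2)=2$. Let $Sq$ be the total Steenrod square, and write $Sq^{-1}=\sum_j\overline{Sq}^{\,j}$.

**Lemma 4** (Milnor [21], Kraines [16]). *The operation $\overline{Sq}^{\,j}$ vanishes on mod 2 cohomology classes of degree less than $\mu(j)$.*

Indeed, $\overline{Sq}^{\,j}$ is the sum of the Milnor basis elements $Sq(r_1,r_2,\dots)$ with $\sum r_i(2^i-1)=j$, and such an element has excess $\sum r_i$.

Let $\operatorname{Sub}_3(S^m)$ be the space of nonempty subsets of $S^m$ with at most three points, with the Hausdorff metric. The next lemma is known (see Handel [11]), and we include its short proof.

**Lemma 5.** *For $m\ge1$, the map $x\mapsto\{x\}$ from $S^m$ to $\operatorname{Sub}_3(S^m)$ is null-homotopic.*

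**Proof.** Fix a base point $x_0$, and let $\gamma\in\pi_m(\operatorname{Sub}_3(S^m))$ be the class of $x\mapsto\{x,x_0\}$. By symmetry, the map $(x,y,z)\mapsto\{x,y,z\}$ induces on $\pi_m$ the homomorphism

$$(d_1,d_2,d_3)\mapsto(d_1+d_2+d_3)\gamma.$$

Since $\{x,x_0,x_0\}=\{x,x,x_0\}$, we have $\gamma=2\gamma$, so $\gamma=0$. The class of $x\mapsto\{x\}$ is $3\gamma=0$. □

The following form of Berge's theorem is established in the proof of [5, Theorem 4]. That proof does not use any structure on the parameter space.

**Lemma 6.** *Let $P,X$ be spaces, $S:P\multimap X$ a compact closed map, and $\Phi:P\times X\multimap\overline{\mathbb R}$ an u.s.c. map with compact values. Suppose that $m(p)=\sup\bigcup_{u\in S(p)}\Phi(p,u)$ is l.s.c. Then*

$$M(p)=\{u\in S(p):m(p)\in\Phi(p,u)\}$$

*defines a compact u.s.c. map with nonempty compact values.*

## 3. Fixed point theorems

We say that a compact-valued map $F$ satisfies **condition (E)** if there is an integer $N$ such that, for every $x$,

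$$F(x)\text{ is acyclic,}\qquad\text{or}\qquad b(F(x))=N\ \text{ and }\ \chi(F(x))\ne0.$$

For example, the values may be points or copies of one fixed compact polyhedron with nonzero Euler characteristic.

**Theorem 1.** *Let $X$ be an admissible convex subset of a t.v.s. and $Y$ a subset of a t.v.s. Suppose that*

(i) *$F:X\multimap Y$ is B-continuous and satisfies* (E); *and*

(ii) *$G:\operatorname{Gr}(F)\multimap X$ is a compact acyclic map.*

*Then there exist $\hat x\in X$ and $\hat y\in F(\hat x)$ with $\hat x\in G(\hat x,\hat y)$. In particular, if $Y=X$ and $F$ is compact, then $F$ has a fixed point.*

**Proof.** *Step 1.* Let $D\subset X$ be a compact convex set of finite dimension $n\ge1$, identified with $B^n$, and let $\Omega$ be its interior. Let $f:Z\to D$ be the projection of the graph of $F|_D$. We claim that

$$f^*:H_c^n(\Omega)\to H_c^n(f^{-1}\Omega)\quad\text{is injective.}\tag{1}$$

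In the derived category of sheaves on $\Omega$, put $\mathcal A=Rf_*\mathbb Q$ and form the triangle

$$\mathbb Q\xrightarrow{\ \eta\ }\mathcal A\longrightarrow\mathcal C\xrightarrow{\ \delta\ }\mathbb Q[1],$$

where $\eta$ is the unit. Since $f$ is proper, (1) follows if $\eta$ has a left inverse, that is, if $\delta=0$.

By Lemma 2, the set $U=\{x\in\Omega:F(x)\text{ is not acyclic}\}$ is open, and the cohomology sheaves of $\mathcal A$ are locally constant on $U$. On a small ball in $U$, the complex $\mathcal A$ is therefore a finite sum of shifts of $\mathbb Q$. Consequently, on each component of $U$, the natural map

$$\mathcal A\otimes R\mathcal Hom(\mathcal A,\mathbb Q)\to R\mathcal Hom(\mathcal A,\mathcal A)$$

is an isomorphism. Its inverse, followed by evaluation, defines a trace $\operatorname{tr}:R\mathcal Hom(\mathcal A,\mathcal A)\to\mathbb Q$.

The cup product gives a morphism $\lambda:\mathcal A\to R\mathcal Hom(\mathcal A,\mathcal A)$ taking the unit to the identity. The endomorphism $\operatorname{tr}\circ\lambda\circ\eta$ of $\mathbb Q$ is a locally constant function. Its value at $x$ is the graded trace of the identity of $H^*(F(x))$, which is $\chi(F(x))\ne0$. Thus $\eta$ has a left inverse on each component of $U$, and $\delta|_U=0$.

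The stalks of $\mathcal C$ vanish outside $U$. Hence $\mathcal C=\iota_!(\mathcal C|_U)$, where $\iota:U\to\Omega$ is the inclusion. By adjunction, restriction gives an isomorphism

$$\operatorname{Hom}(\mathcal C,\mathbb Q[1])\cong\operatorname{Hom}(\mathcal C|_U,\mathbb Q_U[1]).$$

So $\delta=0$, which proves (1).

*Step 2.* Let $K\subset X$ be a compact set containing the range of $G$. Given a neighborhood $V$ of $0$, choose $h:K\to X$ as in the definition of admissibility, and put $D=\operatorname{co}h(K)$. Consider the compact space

$$\widetilde Z=\{(x,y,u):x\in D,\ y\in F(x),\ u\in G(x,y)\}.$$

The projection $\widetilde Z\to Z$ has acyclic fibers. By the Vietoris–Begle theorem and (1), the projection $\widetilde Z\to D$ is nonzero on $H^n(D,\partial D)$. Lemma 3, applied with $g(x,y,u)=h(u)$, gives

$$(x_V,y_V,u_V)\in\widetilde Z\quad\text{with}\quad x_V=h(u_V).$$

This conclusion is trivial if $D$ is a point.

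Along a subnet, $u_V\to\hat x\in K$. Since $u_V-x_V\in V$, also $x_V\to\hat x$. As $F$ is u.s.c. with compact values, a further subnet satisfies $y_V\to\hat y\in F(\hat x)$. The graph of $G$ is closed, so $\hat x\in G(\hat x,\hat y)$. For the last assertion take $G(x,y)=\{y\}$. □

**Remark.** For self-maps of a ball whose values have one or $N$ points, Theorem 1 goes back to O'Neill [24]. The trace used above is the transfer of Becker and Gottlieb [1], in the form given by Dold and Puppe [7]. No local triviality of the graph is assumed.

The next theorem is essentially Górniewicz's result on spheric maps [9,10]. We prove it because Theorem 4 will show that it is optimal.

**Theorem 2.** *Let $n\ge2$, and let $F:B^n\multimap B^n$ be B-continuous with $\widetilde H^t(F(x))=0$ for all $x$ and all $t\le n-2$. Then $F$ has a fixed point.*

**Proof.** Let $\Omega$ be the open ball, and consider the Leray spectral sequence $E_2^{s,t}=H_c^s(\Omega;\mathcal H^t)$. The only differential that can reach $E_2^{n,0}=H_c^n(\Omega)$ starts from $H_c^0(\Omega;\mathcal H^{n-1})$. This group is zero, because the support of a section is open and closed by Lemma 2(a). Thus (1) holds, and Lemma 3 applies. □

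Odd-dimensional spheres do not satisfy (E). For them we have a result with a restriction on the dimension. The use of Stiefel–Whitney classes in this problem is due to Miklaszewski [18,19], and the calculation below follows Wu's formula [23].

**Theorem 3.** *Let $k=2j-1$ with $j\ge1$, and let $n\le k+1+\mu(j)$. Every B-continuous map $F:B^n\multimap B^n$ whose values are points or topological $k$-spheres has a fixed point.*

**Proof.** Use coefficients in $\mathbb F_2$, and suppose that $F$ has no fixed point. Collapse $S^{n-1}$, and its preimage in the graph, to points. This gives a map $f:Z\to S^n$, which is null-homotopic by Lemma 3. Its fibers are spheres over an open set $U\subset\operatorname{Int}B^n$ and points elsewhere.

Let $W$ be the mapping cylinder of $f$, with projection $\pi:W\to S^n$ and inclusion $i:S^n\to W$. Since $f$ is null-homotopic, the identity of $S^n$ extends over the mapping cone $W/Z$. Pulling back the generator, we obtain

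$$c\in H^n(W,Z)\quad\text{with}\quad i^*c\ne0,\qquad Sq\,c=c.\tag{2}$$

Let $(W_U,Z_U)$ be the part of $(W,Z)$ over $U$. By Lemma 2, its Leray sheaves are the constant sheaf $\mathbb F_2$ in degree $2j$ and zero in other degrees. Hence there is a Thom class $\tau\in H^{2j}(W_U,Z_U)$, and multiplication by $\tau$ gives isomorphisms

$$H^s(U)\cong H^{s+2j}(W_U,Z_U),\qquad H_c^s(U)\cong H_c^{s+2j}(W_U,Z_U)\cong H^{s+2j}(W,Z).$$

The last isomorphism holds because the fibers of $f$ outside $U$ are points.

Define $w,v\in H^*(U)$ by $Sq\,\tau=w\tau$ and $Sq\,v=w$. Since $Sq^{2j}\tau=\tau^2$, we have $w_{2j}=i^*\tau$. Write $c=a\tau$, where $a\in H_c^d(U)$ and $d=n-2j$.

For $y\in H_c^*(U)$, let $\int y\in\mathbb F_2$ be its image in $H^n(S^n)$. Positive Steenrod squares vanish on the sphere, so $\int Sq\,y=\int y$. By (2),

$$\int aw=1,\qquad (Sq\,a)\,w=a.$$

It follows that

$$1=\int(Sq\,a)\,w^2=\int Sq(av^2)=\int av^2=\int av_j^2.$$

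Since $v_j^2=Sq^jv_j$, we obtain

$$1=\int a\,Sq\,v_j=\int(Sq^{-1}a)\,v_j=\int(\overline{Sq}^{\,j}a)\,v_j.$$

Thus $\overline{Sq}^{\,j}a\ne0$.

As $H_c^0(U)=0$, we have $0<d<n$. Then $H^d(S^n)=0$, so $a$ is the coboundary of a class $a'\in H^{d-1}(S^n\setminus U)$. Steenrod operations commute with the coboundary, so $\overline{Sq}^{\,j}a'\ne0$. Lemma 4 gives $d-1\ge\mu(j)$. This means $n\ge k+2+\mu(j)$, a contradiction. □

## 4. Maps without fixed points

Both constructions below produce a Borsuk continuous map

$$\Psi:B^n\multimap S^{n-1}\quad\text{with}\quad\Psi(x)=\{x\}\ \text{ for }x\in S^{n-1}.\tag{3}$$

Then $F=-\Psi$ has no fixed point, since a fixed point would lie on $S^{n-1}$ and equal its own negative.

**Theorem 4.** *For every $n\ge3$ there is a Borsuk continuous map $F:B^n\multimap B^n$ without fixed points, each value of which is a point, a round $(n-2)$-sphere, or a union of at most three great $(n-2)$-spheres of $S^{n-1}$. All these values are $(n-3)$-connected polyhedra.*

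**Proof.** For $P\in\operatorname{Sub}_3(S^{n-1})$, put

$$A(P)=\{u\in S^{n-1}:\langle u,a\rangle=0\text{ for some }a\in P\}.$$

The complementary chambers are finitely many open cells. Removing one point from each chamber of $S^{n-1}$ leaves a space that deformation retracts onto $A(P)$. So $A(P)$ has the homotopy type of a wedge of $(n-2)$-spheres.

*Step 1: $A$ is Borsuk continuous.* It is clearly u.s.c., so by Lemma 1 it suffices to show that it is Borsuk l.s.c.

Fix $P$, and choose $a_1,\dots,a_l\in P$ representing its elements up to sign, where $l\le3$. A nearby set $P'$ contains points $a_i'$ close to $a_i$. It is enough to map $A(P)$ into the union of the hyperplanes $(a_i')^\perp$ with small displacement, since we can then project radially to the sphere.

If the $a_i$ are linearly independent, a linear automorphism near the identity does this. Otherwise $l=3$, and the vectors are pairwise independent but span a plane. After such an automorphism, we may assume that the first two hyperplanes have not moved. Choose linear coordinates $(p,q,z)$ in which the three original hyperplanes are

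$$p=0,\qquad q=0,\qquad q=\kappa p,\qquad\text{with }\kappa\ne0.$$

Given $\delta>0$, for $P'$ close enough to $P$ the new third hyperplane has the form $q=\kappa'p+\beta(z)$. Here $\beta$ is linear, $|\kappa'-\kappa|\le\delta$, and $|\beta(z)|\le\delta$ on the unit sphere. Put

$$\sigma=\operatorname{sgn}(p)\max\{|p|-\delta,0\},\qquad\theta=\min\{|p|/\delta,1\}.$$

Use the identity on the first two hyperplanes. On the third, use

$$(p,\kappa p,z)\longmapsto\bigl(\sigma,\ \theta\,(\kappa'\sigma+\beta(z)),\ z\bigr).$$

The two definitions agree on their common domain $p=q=0$. The image lies in the first hyperplane if $|p|\le\delta$, and in the new third hyperplane if $|p|\ge\delta$. The displacement is $O(\delta)$, as required.

*Step 2.* By Lemma 5, there is a continuous $h:B^n\to\operatorname{Sub}_3(S^{n-1})$ with $h(x)=\{x\}$ on $S^{n-1}$. Define

$$\Psi(x)=\begin{cases}A(h(2x)),&|x|\le\frac12,\\[2pt] \{u\in S^{n-1}:\langle u,x/|x|\rangle=2|x|-1\},&\frac12\le|x|\le1.\end{cases}$$

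The formulas agree when $|x|=\frac12$, and each is Borsuk continuous. Thus $\Psi$ satisfies (3). □

**Remark.** For $n=3$ the values are points and connected graphs made of at most three circles. Jezierski's example [13] also uses values with up to three points; here those points are replaced by great spheres, which meet one another. For even $n\ge4$, all values in Theorem 4 have positive Euler characteristic. So the common Betti number $N$ cannot be omitted from (E).

A *round $k$-sphere* is a Euclidean sphere of positive radius in an affine subspace of dimension $k+1$. Closed manifolds below may be disconnected or nonorientable.

**Theorem 5.** *For $k,n\ge1$, the following are equivalent.*

(i) *Some Borsuk continuous map $F:B^n\multimap B^n$, whose values are points or round $k$-spheres, has no fixed point.*

(ii) *Some closed smooth $(k+1)$-manifold of odd Euler characteristic embeds smoothly in $\mathbb R^n$.*

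**Proof.** (ii)⇒(i). Let $M$ be such a manifold. Its dimension is even. Also $n\ge k+3$, because a closed hypersurface in Euclidean space bounds and so has even Euler characteristic.

The space $\mathbb R^{k+2}$ contains closed hypersurfaces of Euler characteristic $2$ and $-2$: the sphere, and the boundary of a ball with two 1-handles. Adding disjoint copies of these and rescaling, we may assume that

$$\chi(M)=1,\qquad M\subset\operatorname{Int}B^n.$$

Let $L\subset\operatorname{Int}B^n$ be a closed tubular neighborhood of $M$ of small radius $\varepsilon$. Write its points as $x=m+\varepsilon\nu$, where $m\in M$, $\nu\perp T_mM$ and $|\nu|\le1$. On $L$ put

$$\Psi(x)=\Bigl\{\nu+\sqrt{1-|\nu|^2}\;e:\ e\in T_mM,\ |e|=1\Bigr\}\subset S^{n-1}.$$

This map is Borsuk continuous, and its values on $\operatorname{Int}L$ are round $k$-spheres. On $\partial L$ it is the single-valued Gauss map $x\mapsto\nu$. By Hopf's theorem [22, §6], the Gauss map has degree $\chi(M)=1$.

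The compact oriented manifold $B^n\setminus\operatorname{Int}L$ is connected, since $M$ has codimension at least two. On its boundary take the Gauss map on $\partial L$ and the identity on $S^{n-1}$. The total degree is $1-1=0$. By Hopf's extension theorem [12, Chapter 5], this boundary map extends continuously to a map into $S^{n-1}$. Together with the formula on $L$, the extension gives (3).

(i)⇒(ii). Write

$$F(x)=x+c(x)+r(x)\{e\in P(x):|e|=1\},$$

with the second summand in braces omitted when $r(x)=0$. The functions $c$ and $r\ge0$ are continuous, and the $(k+1)$-plane $P(x)$ is continuous where $r>0$. There, decompose $c=c'+c''$ with $c'\in P$ and $c''\in P^\perp$. Consider

$$K=\{x:|c(x)|<r(x),\ c''(x)=0\}.$$

This is the set of points $x$ lying in the open disk spanned by $F(x)$, so $K\subset\operatorname{Int}B^n$. A limit point of $K$ outside $K$ would be a fixed point. Hence $K$ is compact.

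Every zero of $c$ lies in $K$. Since $x+c(x)\in B^n$, the vector field $c$ has total index $\pm1$.

Choose a compact neighborhood $L$ of $K$ inside $\{x\in\operatorname{Int}B^n:|c(x)|<r(x)\}$. Then $c''\ne0$ on $\partial L$, and $c\ne0$ outside $\operatorname{Int}L$. These properties and the total index survive small perturbations. We may therefore assume that $c$ and $P$ are smooth near $L$, and that $c''$ is transverse to the zero section of $P^\perp$ there.

The zero set $M$ of $c''$ in $L$ is then a closed $(k+1)$-manifold with normal bundle $P^\perp|_M$. Perturb $c'$ so that its restriction to $M$ is transverse to the zero section of $P|_M$. The zeros of $c'|_M$ are exactly the zeros of $c$. They are nondegenerate, so their number is odd. Thus

$$\langle w_{k+1}(P),[M]\rangle=1.$$

Both $P\oplus P^\perp$ and $TM\oplus P^\perp$ are trivial over $M$, so $w(P|_M)=w(TM)$. Hence $\chi(M)\equiv\langle w_{k+1}(TM),[M]\rangle=1\pmod2$; see [23]. □

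We can now answer the questions of the Introduction.

**Corollary 6.**

(a) (C$_n$) *holds if and only if $n\le2$.*

(b) *For even $k$,* (S$_{k,n}$) *holds for every $n$.*

(c) *For odd $k$,* (S$_{k,n}$) *holds when $n\le k+1+\mu\bigl(\frac{k+1}2\bigr)$, in particular when $n\le k+2$. It fails when $n\ge2k+2$.*

(d) (S$_{1,n}$) *holds if and only if $n\le3$, and* (S$_{3,n}$) *holds if and only if $n\le6$.*

**Proof.** For (a), the case $n=1$ is Kakutani's theorem, and the other cases follow from Theorems 2 and 4. Part (b) follows from Theorem 1, since $b(S^k)=\chi(S^k)=2$.

The positive assertions in (c) and (d) follow from Theorem 3. For odd $k$, the manifold $\mathbb RP^{k+1}$ has Euler characteristic $1$ and embeds in $\mathbb R^{2k+2}$ by Whitney's theorem. So Theorem 5 gives the negative assertion in (c), including the case $k=1$, $n\ge4$.

Finally, $\chi(\mathbb CP^2)=3$. The Hermitian $3\times3$ projections of rank one form a copy of $\mathbb CP^2$ that is a proper subset of a 7-sphere. Hence $\mathbb CP^2$ embeds in $\mathbb R^7$, and Theorem 5 applies for $k=3$, $n\ge7$. □

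## 5. Quasi-equilibrium problems

As in [5], we allow a multivalued objective $\Phi$. The notation $\Phi(x,u)\le0$ means that every element of $\Phi(x,u)$ is at most $0$.

**Theorem 7.** *Let $X$ be an admissible convex subset of a t.v.s., $S:X\multimap X$ a compact closed map, and $\Phi:X\times X\multimap\overline{\mathbb R}$ an u.s.c. map with compact values. Suppose that*

(1) *the function $m(x)=\sup\bigcup_{u\in S(x)}\Phi(x,u)$ is l.s.c.; and*

(2) *the map $M(x)=\{u\in S(x):m(x)\in\Phi(x,u)\}$ is Borsuk l.s.c. and satisfies* (E).

*Then there is an $\hat x\in S(\hat x)$ with $m(\hat x)\in\Phi(\hat x,\hat x)$. If also $\Phi(x,x)\le0$ for all $x$, then*

$$\Phi(\hat x,u)\le0\quad\text{for all }u\in S(\hat x).$$

**Proof.** By Lemma 6 and (2), $M$ is compact and B-continuous. Theorem 1 gives $\hat x\in M(\hat x)$. Under the additional assumption, $m(\hat x)\le0$, which is the last assertion. □

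Thus the optimal sets may be even-dimensional spheres or complex projective spaces of one fixed type, and they may shrink to points. Circles cannot be allowed in the same way.

**Corollary 8.** *There is a continuous $\varphi:B^4\times B^4\to\mathbb R$ with $\varphi(x,x)=0$ such that*

(i) *the sets of maximizers of $\varphi(x,\cdot)$ are points or round circles and depend Borsuk continuously on $x$; and*

(ii) *no $\hat x$ satisfies $\varphi(\hat x,u)\le0$ for all $u\in B^4$.*

*The same holds on $B^3$ with connected polyhedra as the sets of maximizers.*

**Proof.** Take $F$ from Theorem 5 with $(k,n)=(1,4)$, or from Theorem 4 with $n=3$. Put

$$\varphi(x,u)=\operatorname{dist}(x,F(x))-\operatorname{dist}(u,F(x)).$$

The set of maximizers is $F(x)$, and the maximum is $\operatorname{dist}(x,F(x))>0$. □

## 6. Generalized quasi-equilibrium problems

Theorem 1 also allows us to replace the continuous selection used in [5] by a map that may have none.

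**Theorem 9.** *Let $X$ and $S$ be as in Theorem 7, and let $Y$ be a subset of a t.v.s. Let $T:X\multimap Y$ be a B-continuous map satisfying* (E), *and $\Phi:X\times Y\times X\multimap\overline{\mathbb R}$ an u.s.c. map with compact values. Suppose that*

(1) *the function $m(x,y)=\sup\bigcup_{u\in S(x)}\Phi(x,y,u)$ is l.s.c. on $\operatorname{Gr}(T)$; and*

(2) *the set $M(x,y)=\{u\in S(x):m(x,y)\in\Phi(x,y,u)\}$ is acyclic for each $(x,y)\in\operatorname{Gr}(T)$.*

*Then there exist $\hat x\in S(\hat x)$ and $\hat y\in T(\hat x)$ with $m(\hat x,\hat y)\in\Phi(\hat x,\hat y,\hat x)$. If also $\Phi(x,y,x)\le0$ on $\operatorname{Gr}(T)$, then*

$$\Phi(\hat x,\hat y,u)\le0\quad\text{for all }u\in S(\hat x).$$

**Proof.** By Lemma 6 with $P=\operatorname{Gr}(T)$, the map $M$ is compact and acyclic. Apply Theorem 1 with $F=T$ and $G=M$. The last assertion follows from $m(\hat x,\hat y)\le0$. □

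For single-valued $T$, this gives [5, Theorem 8].

**Example.** Let $\pi:\mathbb CP^3\to S^4$ be the twistor bundle, whose fibers are 2-spheres, and embed $\mathbb CP^3$ in a Euclidean space. On $B^5$ define

$$T(0)=\{0\},\qquad T(x)=|x|\,\pi^{-1}(x/|x|)\quad(x\ne0).$$

Then $T$ is B-continuous and satisfies (E). A continuous selection of $T$ would give a section of $\pi$. No section exists, because $H^4(\mathbb CP^3)$ is generated by the square of a class of degree two, whereas $H^2(S^4)=0$.

**Final Remark.** For odd $k\ge5$ we do not determine the least $n$ for which (S$_{k,n}$) fails. Corollary 6(c) bounds it from both sides. For round spheres, Theorem 5 identifies the least such $n$ with the least embedding dimension of a closed $(k+1)$-manifold of odd Euler characteristic.
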